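# Slow the Hot, Speed the Cold: A Short Proof of Strict Acceleration by Replica Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchanging states with a hot replica is meant to improve the estimates obtained from a cold one. The paper *Correct Locally, Swap Globally* confirms this for finite-state jump processes: any positive swap intensity strictly lowers the cold asymptotic variance and strictly raises the cold large-deviation rate. It proves the two assertions by separate arguments. We deduce both from one comparison. The Dirichlet form of replica exchange dominates that of two *independent* chains, with the cold chain run slightly faster and the hot chain at half speed. Strictness then follows from ordinary monotonicity and a change of time scale. The argument takes two short paragraphs and gives one improvement factor for all observables and all deviations.

## 1 Introduction

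Markov chain Monte Carlo estimates a distribution by time averages, which converge slowly when the chain rarely crosses between modes. Parallel tempering (PT) adds a second chain at a higher temperature and lets the two exchange states. Estimates are read from the cold chain, so the benefit of swapping should be measured on that chain alone.

Anonymous (2027), cited below as CLSG, builds PT from discrete Langevin samplers and studies the limiting jump process. We take its main theorem to be the strict acceleration result announced in its abstract and stated as its Theorems 5 and 6. The weak inequalities in that result are standard, because swaps add a nonnegative term to the Dirichlet form. The work lies in strictness. This raises a question: *can the strict inequalities be obtained from the weak ones?*

They can, once PT is compared with a different uncoupled process. This note makes three contributions:

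1) We prove Theorems 5 and 6 of CLSG together, at full strength and with a uniform improvement factor (Theorem 1). **The complete proof is Appendices A.1 and A.2.1.** Its only substantial outside input is the Donsker–Varadhan theorem, which CLSG also uses.

2) The same comparison recovers the explicit rate gain in the appendix of CLSG and gives a variance counterpart (Proposition 2).

3) Independently of the main proof, we give short proofs of the other two theorems of CLSG and of its multimodal spectral-gap bound (Section 4).

### 1.1 Related work

**Comparison of Reversible Samplers.** The ordering of asymptotic variances goes back to Peskun (1973) and Tierney (1998), and was extended to continuous time by Leisen & Mira (2008). Rey-Bellet & Spiliopoulos (2016) treat the spectral gap, variance and large-deviation rate together. Comparing Dirichlet forms up to a constant is the method of Diaconis & Saloff-Coste (1993). We claim no novelty for these tools.

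**Acceleration by Swapping.** Dupuis et al. (2012) show that the rate function of the *joint* empirical measure is monotone in the swap intensity. They also observe that the swap term vanishes on symmetric densities. See also Doll et al. (2016) and Chen et al. (2019). The idea of moving a cold state by sending it through the hot level underlies the gap bounds of Madras & Zheng (2003) and Woodard et al. (2009). Rudzis (2026) gives recent gap bounds of another kind. CLSG is the closest work, and it contains the only earlier proof of the strict cold-replica statements that we know. Our contribution is the comparison with an uncoupled pair running at unequal speeds.

## 2 Motivation: Choosing the Process to Compare With

Let $\mathcal X$ be a finite set with at least two points. For $k=1,2$, let $Q_k$ be an irreducible generator on $\mathcal X$, reversible with respect to a positive distribution $\pi_k$. Put

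$$\Pi=\pi_1\otimes\pi_2,\qquad w(x,y)=\min\{\Pi(x,y),\Pi(y,x)\}>0,\qquad S=w/\Pi .$$

The replica-exchange process $(X_t,Y_t)$ moves its cold coordinate by $Q_1$ and its hot coordinate by $Q_2$. It also jumps from $(x,y)$ to $(y,x)$ at rate $aS(x,y)$, where $a\ge0$. Its generator $\mathcal L_a$ is irreducible, and it is $\Pi$-reversible because $w$ is symmetric. Its Dirichlet form is

$$\mathcal E_a=\mathcal E_{\rm cold}+\mathcal E_{\rm hot}+a\,\mathcal E_{\rm sw},\tag{1}$$

where

$$\begin{aligned}
\mathcal E_{\rm cold}(g)&=\tfrac12\sum_{x,y,u}\Pi(x,y)Q_1(x,u)\,[g(u,y)-g(x,y)]^2,\\
\mathcal E_{\rm hot}(g)&=\tfrac12\sum_{x,y,v}\Pi(x,y)Q_2(y,v)\,[g(x,v)-g(x,y)]^2,\\
\mathcal E_{\rm sw}(g)&=\tfrac12\sum_{x,y}w(x,y)\,[g(y,x)-g(x,y)]^2 .
\end{aligned}$$

This setting includes both constructions of CLSG. There $\pi_k\propto e^{U/\tau_k}$, and the local jumps follow the edges of a connected graph, with

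$$\pi_k(x)Q_k(x,y)=\frac{\pi_k(x)\pi_k(y)}{\pi_k(x)+\pi_k(y)}\ \ \text{(A-DULA)},\qquad \pi_k(x)Q_k(x,y)=\pi_k(x)+\pi_k(y)\ \ \text{(AV-DULA)}.\tag{2}$$

Both expressions are positive and symmetric, so these generators are irreducible and reversible.

The obstacle to strictness is that $\mathcal E_{\rm sw}$ vanishes on every symmetric function. In particular, $\mathcal E_a\ge(1+\varepsilon)\mathcal E_0$ fails for every $\varepsilon>0$. CLSG overcomes this separately for each criterion:

- For the variance, it differentiates the inverse generator in $a$ and solves the uncoupled Poisson equation. It then excludes a zero derivative by uniqueness of the solution.
- For the rate, it identifies the uncoupled constrained minimizer and proves a coercivity estimate around it using the hot Poincaré inequality. It then transfers that estimate to the swap form.

All of these steps can be dropped. Without swaps, the cold chain is unaffected by the speed of the hot chain. Half of $\mathcal E_{\rm hot}$ is therefore free to be combined with the swap term, and the combination vanishes only on constants.

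## 3 The Effect of Swapping Revisited

### 3.1 A Uniform Speed-Up of the Cold Replica

Start the process from $\Pi$. For $f:\mathcal X\to\mathbb R$, define

$$\mathrm{AVar}_a(f)=\lim_{T\to\infty}\frac1T\operatorname{Var}\int_0^Tf(X_t)\,dt,\qquad \widehat\mu_T=\frac1T\int_0^T\delta_{X_t}\,dt .$$

**Theorem 1** (contains Theorems 5 and 6 of CLSG). *For each $a\ge0$, the measures $\widehat\mu_T$ satisfy a large deviation principle with speed $T$ and a finite rate function $J_a$. For every $f$ and every distribution $\mu$ on $\mathcal X$, $\mathrm{AVar}_a(f)$ is nonincreasing in $a$ and $J_a(\mu)$ is nondecreasing in $a$. For each $a>0$ there is an $s>1$, independent of $f$ and $\mu$, such that*

$$\mathrm{AVar}_a(f)\le \frac{\mathrm{AVar}_0(f)}{s},\qquad J_a(\mu)\ge s\,J_0(\mu).\tag{3}$$

*In particular, $\mathrm{AVar}_a(f)<\mathrm{AVar}_0(f)$ for all nonconstant $f$, and $J_a(\mu)>J_0(\mu)$ for all $\mu\ne\pi_1$.*

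By both criteria, swapping is at least as good as running the cold chain $s$ times faster. The factor comes from the inequality

$$\mathcal E_a\ \ge\ s\,\mathcal E_{\rm cold}+\tfrac12\mathcal E_{\rm hot},\tag{4}$$

whose right side contains no swaps. The proof is in Appendix A.2.1.

Two further conclusions of CLSG follow at once. First, let $C$ be a nonempty closed set of distributions that excludes $\pi_1$. Lower semicontinuity gives $\inf_CJ_0>0$, so (3) gives $\inf_CJ_a>\inf_CJ_0$. Second, $\mathrm{AVar}_a(f)$ is a rational function of $a$, by Cramer's rule in the Poisson equation of Appendix A.1. For nonconstant $f$ it is nonincreasing and nonconstant, hence strictly decreasing on all of $[0,\infty)$.

### 3.2 An Explicit Gain

The proof of Theorem 1 does not compute $s$. For an explicit bound, we give the uncoupled cold chain new moves. Let $M$ be the generator with rates $M(x,y)=\pi_2(y)S(x,y)$ for $x\ne y$. This is the independence Metropolis sampler with target $\pi_1$ and proposal $\pi_2$. Its Dirichlet form is

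$$K(\varphi)=\tfrac12\sum_{x,y}w(x,y)[\varphi(y)-\varphi(x)]^2 .$$

**Proposition 2.** *Let $a>0$, let $\lambda$ be the spectral gap of $Q_2$, and put $c=a\lambda/(\lambda+4a)$. Then $\mathrm{AVar}_a(f)$ is at most the asymptotic variance of $f$ under the single chain with generator $Q_1+cM$. Moreover,*

$$J_a(\mu)\ge J_0(\mu)+c\,K\big(\sqrt{\mu/\pi_1}\big).$$

The rate bound is equation (28) of CLSG, with the same constant. The proof is in Appendix A.2.2.

## 4 Finite-Step and Multimodal Bounds

This section treats the companion results of CLSG. Theorem 1 does not depend on them. Their proofs are in Appendix A.3.

### 4.1 Small-Step Limits and Finite-Step Convergence

Let $\mathcal X=\prod_i\mathcal X_i$, with a connected graph on each factor, and let $\pi$ be a positive distribution on $\mathcal X$. Write $x\sim y$ if $x$ and $y$ differ in exactly one coordinate, along an edge.

Fix $D>0$ and $\gamma\in(0,1]$. The penalty $\ell_i$ equals $0$ on the diagonal, equals $D$ on edges, and is at least $(1+\gamma)D$ elsewhere. Fix scores $\sigma_i(x,b)$ with $\sigma_i(x,x_i)=0$. For a step size $\eta$, put $h=e^{-D/\eta}$. The factorized kernel $P_\sigma$ of CLSG is the row normalization of

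$$\omega(x,y)=\exp\Big\{\tfrac12\sum_i\sigma_i(x,y_i)\Big\}\;h^{\sum_i\ell_i(x_i,y_i)/D}.$$

If $x\sim y$ differ in coordinate $i$, write $\sigma(x,y)=\sigma_i(x,y_i)$. Let $Q_\sigma$ be the generator that jumps along these edges at rates $e^{\sigma(x,y)/2}$.

**Theorem 3** (Theorem 1 of CLSG). *As $h\downarrow0$, $P_\sigma=I+hQ_\sigma+O(h^{1+\gamma})$. The generator $Q_\sigma$ is $\pi$-reversible if and only if $\sigma(x,y)-\sigma(y,x)=2\log[\pi(y)/\pi(x)]$ for all $x\sim y$.*

**Theorem 4.** *Let $Q$ be an irreducible $\pi$-reversible generator on a finite set, with gap $\lambda$. Let $P_h=I+hQ+O(h^{1+\gamma})$ be Markov kernels. There is a constant $C$ such that, for all sufficiently small $h$, all initial laws $\nu$ and all $n\ge0$,*

$$\|\nu P_h^n-\pi\|_{\rm TV}\le\tfrac12e^{-\lambda nh}\sqrt{\chi^2(\nu\mid\pi)}+Ch^\gamma .$$

*This applies to A-DULA, AV-DULA and their replica-exchange kernels, giving Theorem 3 and Proposition 4 of CLSG.*

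### 4.2 Multimodal Spectral Gap

Return to the setting of Section 2, and partition $\mathcal X$ into modes $A_1,\dots,A_N$ with $N\ge2$. Assume that $Q_1$ and $Q_2$ remain irreducible on each mode when jumps out of it are suppressed. Define:

- $\lambda_{\rm in}$, the smallest gap of these restrictions, with singletons assigned gap $\infty$;
- $\lambda_{\rm hot}$, the gap of the chain on modes with rates $\pi_2(A_i)^{-1}\sum_{x\in A_i,\,y\in A_j}\pi_2(x)Q_2(x,y)$ for $i\ne j$;
- $R=\max_x|Q_2(x,x)|$;
- $\delta=\min_i\kappa(A_i)/\max\{\pi_1(A_i),\pi_2(A_i)\}$, where $\kappa(x)=\min\{\pi_1(x),\pi_2(x)\}$.

**Proposition 5.** *For $a>0$, the spectral gap of $\mathcal L_a$ is at least*

$$\delta^2\min\left\{\frac{\lambda_{\rm in}\lambda_{\rm hot}}{(9+\delta^2)\lambda_{\rm hot}+9R},\ \frac{\lambda_{\rm hot}}9,\ \frac{5a}{36}\right\}.$$

CLSG has $12+\delta^2$ and $a/12$ in place of $9+\delta^2$ and $5a/36$. Together with $\mathcal E_a\ge\mathcal E_0$, this bound therefore implies its Propositions 7 and 17.

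## 5 Conclusion

Strict acceleration by swapping follows from ordinary Dirichlet-form monotonicity, applied to an uncoupled pair with a faster cold chain and a slower hot chain. One comparison handles both the variance and the large-deviation rate. As in CLSG, the conclusion concerns continuous time and does not account for the cost of simulating the hot replica.

## A Proofs and Supporting Results

### A.1 Preliminaries

We recall two standard formulas. They hold for any irreducible $\Pi$-reversible generator $L$ on $\mathcal X^2$. Write $\mathcal E(g)=-\langle g,Lg\rangle_\Pi$ for its Dirichlet form, which vanishes exactly on constants.

**Asymptotic variance.** Put $F(x,y)=f(x)-\pi_1(f)$, and let $G=\int_0^\infty e^{tL}F\,dt$ be the centered solution of $-LG=F$. Integrating the stationary covariance gives $\mathrm{AVar}(f)=2\langle F,G\rangle_\Pi=2\mathcal E(G)$. This is finite, and it is positive for nonconstant $f$. Since $2\langle F,g\rangle_\Pi-\mathcal E(g)=\mathcal E(G)-\mathcal E(g-G)$,

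$$\mathrm{AVar}(f)=2\max_g\big\{2\langle F,g\rangle_\Pi-\mathcal E(g)\big\}.\tag{5}$$

**Large deviations.** We use the following theorem of Donsker & Varadhan (1975). For a finite irreducible continuous-time chain, reversible with respect to $p$ and with Dirichlet form $\mathcal E$, the empirical measure satisfies a large deviation principle with speed $T$ and rate $\zeta\mapsto\mathcal E(\sqrt{\zeta/p})$.

Under a continuous map, the principle passes to the image, with the rate minimized over fibers. Also, a lower semicontinuous rate function is determined by the laws it governs (Dembo & Zeitouni, 1998, Theorem 4.2.1 and Lemma 4.1.4). Hence $\widehat\mu_T$ satisfies a large deviation principle with rate

$$J(\mu)=\min\Big\{\mathcal E\big(\sqrt{\zeta/\Pi}\big):\ \zeta\text{ a distribution on }\mathcal X^2\text{ with first marginal }\mu\Big\},\tag{6}$$

and $J$ depends only on the law of the first coordinate process. The minimum is finite and is attained by compactness. It is positive for $\mu\ne\pi_1$, because the objective vanishes only at $\zeta=\Pi$.

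**Monotonicity.** By (5) and (6), a larger Dirichlet form cannot have a larger $\mathrm{AVar}(f)$ or a smaller $J(\mu)$. In view of (1), this proves the first two sentences of Theorem 1.

### A.2 Proofs Omitted in Section 3

#### A.2.1 Strict Acceleration

*Proof of Theorem 1.* **Comparison.** Fix $a>0$, and suppose that $\frac12\mathcal E_{\rm hot}(g)+a\mathcal E_{\rm sw}(g)=0$. Since $Q_2$ is irreducible, the first term forces $g(x,y)=\varphi(x)$ for some $\varphi$. Since $w>0$, the second forces $\varphi(x)=\varphi(y)$ for all $x,y$. So this quadratic form is positive definite on the finite-dimensional space of functions modulo constants. As $\mathcal E_{\rm cold}$ is a quadratic form on the same space, there is an $\varepsilon>0$ with

$$\tfrac12\mathcal E_{\rm hot}+a\mathcal E_{\rm sw}\ge\varepsilon\,\mathcal E_{\rm cold}.$$

Adding $\mathcal E_{\rm cold}+\frac12\mathcal E_{\rm hot}$ to both sides gives (4) with $s=1+\varepsilon$.

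**Time change.** The right side of (4) is the Dirichlet form of two independent chains with generators $sQ_1$ and $\frac12Q_2$. This pair is irreducible and $\Pi$-reversible. Its cold coordinate is $(Z_{st})_{t\ge0}$, where $Z$ is the stationary $Q_1$-chain. The empirical measure of that coordinate at time $T$ is the empirical measure of $Z$ at time $sT$. Its asymptotic variance is therefore $\mathrm{AVar}_0(f)/s$, and its rate function is $sJ_0$. Monotonicity now gives (3). The strict inequalities follow because $0<\mathrm{AVar}_0(f)<\infty$ for nonconstant $f$, and $0<J_0(\mu)<\infty$ for $\mu\neq\pi_1$. ∎

#### A.2.2 The Explicit Gain

From here on we use two elementary facts. The square root of a nonnegative quadratic form obeys the triangle inequality. A reversible generator with exit rates at most $b$ satisfies

$$\mathcal E(u)\le2b\,\|u\|_{L^2}^2,\tag{7}$$

by $(\alpha-\beta)^2\le2\alpha^2+2\beta^2$ and detailed balance. The estimate below is a linear version of the one that CLSG uses for its equation (28).

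*Proof of Proposition 2.* Write $g(x,y)=m(x)+r(x,y)$, where $m(x)=\sum_y\pi_2(y)g(x,y)$. Put $V=\Pi(r^2)$. The definition of the gap gives $\lambda V\le\mathcal E_{\rm hot}(g)$.

Both $M$ and the unit-intensity swaps have exit rates at most one. Also $K(m)=\mathcal E_{\rm sw}(g-r)$. Since $r$ has mean zero in $y$, (7) and Cauchy–Schwarz give

$$\begin{aligned}
\sum_y\pi_2(y)K(g(\cdot,y))&=K(m)+\sum_y\pi_2(y)K(r(\cdot,y))\\
&\le\big(\sqrt{\mathcal E_{\rm sw}(g)}+\sqrt{2V}\big)^2+2V\\
&\le\Big(\frac1a+\frac4\lambda\Big)\big(a\mathcal E_{\rm sw}(g)+\lambda V\big)
\le\frac{a\mathcal E_{\rm sw}(g)+\mathcal E_{\rm hot}(g)}{c}.
\end{aligned}$$

Thus, for $0<\theta<1$, $\mathcal E_a$ dominates the form of two independent chains with generators $Q_1+\theta cM$ and $(1-\theta)Q_2$. By the Donsker–Varadhan theorem, the first chain has rate $J_0(\mu)+\theta cK(\sqrt{\mu/\pi_1})$. Apply monotonicity and let $\theta\uparrow1$. ∎

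### A.3 Proofs Omitted in Section 4

#### A.3.1 Small-Step Limits and Finite-Step Convergence

The first proof condenses the expansion in CLSG by normalizing all coordinates at once. Gissler et al. (2026) obtained the limit on the hypercube.

*Proof of Theorem 3.* The exponent of $h$ in $\omega(x,y)$ is $0$ if $y=x$, is $1$ if $y\sim x$, and is at least $1+\gamma$ otherwise. Row $x$ therefore sums to $1-hQ_\sigma(x,x)+O(h^{1+\gamma})$. Dividing by this sum gives the expansion, since $h^2=O(h^{1+\gamma})$. Taking logarithms in $\pi(x)e^{\sigma(x,y)/2}=\pi(y)e^{\sigma(y,x)/2}$ gives the reversibility criterion. ∎

*Proof of Theorem 4.* Give row vectors the Hilbert norm $\|\xi\|^2=\sum_x\xi(x)^2/\pi(x)$. On vectors of total mass zero, the map $\xi\mapsto\xi(I+hQ)$ is self-adjoint. For small $h$, its spectrum there lies in $[0,1-\lambda h]$. The errors $e_n=\nu P_h^n-\pi$ satisfy

$$e_{n+1}=e_n(I+hQ)+\nu P_h^n(P_h-I-hQ).$$

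The last term is an average of rows of $P_h-I-hQ$, so its norm is at most $C_0h^{1+\gamma}$, uniformly in $\nu$ and $n$. Summing the geometric series gives

$$\|e_n\|\le(1-\lambda h)^n\|e_0\|+C_0h^\gamma/\lambda .$$

The stated bound follows from $\|e_n\|_{\rm TV}\le\frac12\|e_n\|$ and $\|e_0\|^2=\chi^2(\nu\mid\pi)$.

For the applications, let $\rho$ be the ratio of the target probability after replacing $x_i$ by $b\ne x_i$ to that before. A-DULA is $P_\sigma$ with $\sigma_i(x,b)=2\log[\rho/(1+\rho)]$. AV-DULA is the zero-score kernel followed by $P_\sigma$ with $\sigma_i(x,b)=2\log\rho$. First-order terms add when kernels are multiplied, so Theorem 3 yields the required expansions with the generators (2). The replica-exchange kernel is the product of a cold update, a hot update and a swap made with probability $ahS$. It therefore equals $I+h\mathcal L_a+O(h^{1+\gamma})$. ∎

#### A.3.2 Multimodal Spectral Gap

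*Proof of Proposition 5.* For a finite measure $\nu$, put $v_\nu(g)=\min_{z\in\mathbb R}\nu((g-z)^2)$. This is a nonnegative quadratic form in $g$ and is monotone in $\nu$. We use the standard tensorization inequality: under a product law, the variance is at most the sum of the two expected conditional variances. Let $V=\sum_x\pi_1(x)\operatorname{Var}_{\pi_2}g(x,\cdot)$.

**The overlap measure.** The measure $H=\kappa\otimes\kappa$ is symmetric and satisfies $H\le w\le\Pi$. Put $g^*(x,y)=g(y,x)$ and $B(g)=\sum_x\kappa(x)v_\kappa(g(x,\cdot))$. Then $B(g)\le V$ and $B(g^*-g)\le2\mathcal E_{\rm sw}(g)$. Tensorization and $(\alpha+\beta)^2\le\frac32\alpha^2+3\beta^2$ give

$$v_H(g)\le B(g)+B(g^*)\le\tfrac52V+6\mathcal E_{\rm sw}(g).$$

As in CLSG, let $\bar g$ be the $\Pi$-average of $g$ on each block $A_i\times A_j$, and put $W=\Pi((g-\bar g)^2)$. Each block has $H$-mass at least $\delta^2$ times its $\Pi$-mass. Hence

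$$\delta^2\operatorname{Var}_\Pi\bar g\le v_H(\bar g)\le\tfrac65v_H(g)+6W.$$

Since $\operatorname{Var}_\Pi g=W+\operatorname{Var}_\Pi\bar g$, we obtain

$$\delta^2\operatorname{Var}_\Pi g\le(6+\delta^2)W+3V+\tfrac{36}5\mathcal E_{\rm sw}(g).\tag{8}$$

**The hot chain.** This step is the decomposition argument of Jerrum et al. (2004). Let $\mathcal D$ be the part of the Dirichlet form of $Q_2$ coming from jumps between modes. For $u:\mathcal X\to\mathbb R$, let $\bar u$ be its $\pi_2$-average on each mode, and put $W_u=\pi_2((u-\bar u)^2)$. By the definition of $\lambda_{\rm hot}$ and (7),

$$\lambda_{\rm hot}(\operatorname{Var}_{\pi_2}u-W_u)\le\mathcal D(\bar u)\le3\mathcal D(u)+\tfrac32\mathcal D(u-\bar u)\le3\mathcal D(u)+3RW_u .$$

Take $u=g(x,\cdot)$ and average over $x\sim\pi_1$. The average of $W_u$ is at most $W$, because conditional means minimize squared error. Write $\mathcal E_{\rm out}(g)$ for the average of $\mathcal D(u)$. Then

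$$V\le\Big(1+\frac{3R}{\lambda_{\rm hot}}\Big)W+\frac3{\lambda_{\rm hot}}\mathcal E_{\rm out}(g).\tag{9}$$

**Combining the bounds.** Let $\mathcal E_{\rm in}$ be the part of $\mathcal E_0$ coming from jumps within modes. Tensorization on each block gives $W\le\mathcal E_{\rm in}(g)/\lambda_{\rm in}$. By (8) and (9),

$$\delta^2\operatorname{Var}_\Pi g\le\frac{9+\delta^2+9R/\lambda_{\rm hot}}{\lambda_{\rm in}}\,\mathcal E_{\rm in}(g)+\frac9{\lambda_{\rm hot}}\,\mathcal E_{\rm out}(g)+\frac{36}{5a}\,a\mathcal E_{\rm sw}(g).$$

The claim follows from $\mathcal E_{\rm in}+\mathcal E_{\rm out}+a\mathcal E_{\rm sw}\le\mathcal E_a$. ∎
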